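\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\bbE}{\mathbb E}
\newcommand{\bbF}{\mathbb F}
\newcommand{\bbH}{\mathbb H}
\newcommand{\bbM}{\mathbb M}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbQ}{\mathbb Q}
\newcommand{\bbR}{\mathbb R}
\newcommand{\scF}{\mathcal F}
\newcommand{\scL}{\mathcal L}
\newcommand{\scO}{\mathcal O}
\newcommand{\scP}{\mathcal P}
\newcommand{\one}{\mathbf 1}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{A short proof of strong existence for nondegenerate mean-field FBSDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
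We give a short proof of the theorem of Nam and Xu on strong solutions of multi-population mean-field forward-backward stochastic differential equations (FBSDEs). The drift, driver and terminal function obey their growth conditions, are measurable in the state, and are continuous in the backward variables and the law. The volatility is bounded, uniformly elliptic, and locally Lipschitz in the state, uniformly in time. We apply Schauder's theorem once, in a Hilbert space, to the pair formed by the driver process and the Girsanov density. No existence, uniqueness or stability theorem for nonlinear backward equations is used, and the Lipschitz or uniform continuity condition on the driver turns out to be unnecessary.
\end{abstract}

{\small\noindent\textbf{AMS subject classification:} 60H10, 60H30}

\section{Introduction}

This paper concerns strong solutions of the system of mean-field forward-backward stochastic differential equations (FBSDEs)
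\begin{equation}\label{fbsde}
\begin{aligned}
dX^i_t&=\bigl(h^i(t,X^i_t)+b^i(t,X^i_t,Y^i_t,Z^i_t,\scL^H(X_t))\bigr)dt+\sigma^i(t,X^i_t)\,dW^i_t,\\
dY^i_t&=-f^i(t,X^i_t,Y^i_t,Z^i_t,\scL^H(X_t))\,dt+Z^i_t\,dW^i_t,\\
X^i_0&=x^i,\qquad Y^i_T=g^i(X^i_T,\scL^H(X_T)),\qquad i=1,\dots,H,
\end{aligned}
\end{equation}
where the Brownian motions $W^i$ are independent and $\scL^H(X_t)$ lists the laws of $X^1_t,\dots,X^H_t$. \citet[Theorem 3.12]{NX24} give an existence theorem for \eqref{fbsde} in which $h,b,f,g$ may be discontinuous in the state. We reprove it under their growth conditions, assuming that i) $\sigma$ is bounded and uniformly elliptic, ii) $\sigma$ is locally Lipschitz in the state, uniformly in time, and iii) $b,f,g$ are continuous in the backward variables and the law. Their additional requirement, that $f$ be Lipschitz in $(y,z)$ or else scalar and uniformly continuous in $(y,z)$, is not needed.

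Systems of this kind describe equilibria of mean-field games with $H$ populations. For Lipschitz coefficients, \citet{CD13} solved mean-field FBSDEs by Schauder's theorem. \citet{CL15} allowed discontinuity in the state by passing to the weak formulation, and \citet{HS26} recently treated unbounded controls in that formulation. Without mean-field terms, strong solutions for measurable coefficients were obtained by \citet{LMT22} and \citet{NX22}.

The only earlier proof for \eqref{fbsde} that we know is that of \citet{NX24}. It freezes the flow of laws and solves the resulting nonlinear FBSDE by \citet{NX22}, which rests in turn on \citet{HLP97}. It then derives stability in the flow from uniqueness and an $L^2$-domination condition on the transition probabilities, and finds a fixed point in a compact set of flows.

We never solve the frozen FBSDE. Our unknowns are the driver process $F$ and the Girsanov density $D$. Given these, the laws are read off from $D$, the pair $(Y,Z)$ comes from martingale representation, and substitution into the coefficients gives a new pair $(F',D')$. This explicit map preserves a bounded closed convex subset of a Hilbert space and turns weak convergence into norm convergence, so it has a fixed point. The theory of nonlinear BSDEs, the $L^2$-domination condition, and the tightness and equicontinuity of flows all drop out. So does uniqueness for the frozen FBSDE, which can fail under the original assumptions (Example \ref{ex:unique}). Beyond textbook material and Schauder's theorem, we use two classical results on \emph{forward} equations: Veretennikov's theorem, of which the original proof also needs a version, and Krylov's estimate.

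Several ingredients are borrowed. Decoupling by Girsanov's theorem, and returning to a strong solution through a Markovian representation of $(Y,Z)$, is the method of \citet{NX22}. The passage from weak convergence of Markovian drivers to strong convergence of $(Y,Z)$ is due to \citet{HLP97}; Lemma \ref{lem:compact} obtains it from absolute continuity and a conditional bound. Weakly compact sets of Girsanov densities go back to \citet{B71} and were used for mean-field games by \citet{CL15}. Exponentially weighted estimates are standard; see \citet{EPQ97}. Our contribution is the choice of unknowns and of the invariant set, which lets one fixed point solve the backward equation and the mean-field condition together.

Section \ref{sec:notation} fixes the notation. Section \ref{sec:main} proves the main result, Theorem \ref{thm:main}, and ends with two examples that are not needed for the proof. Appendix \ref{app} states the quoted results on forward equations.

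\section{Notations and definitions}\label{sec:notation}

Fix $T>0$ and put $\scO=\{1,\dots,H\}$. The complete probability space $(\Omega,\scF,\bbP)$ carries independent $d$-dimensional Brownian motions $W^i$, $i\in\scO$. Their joint augmented filtration is $\bbF$, and that of $W^i$ alone is $\bbF^i=(\scF^i_t)$. Vectors and matrices carry the Euclidean norm. We write $\bbH^2$ for the Hilbert space of $\bbF$-progressive processes with $\|U\|^2:=\bbE\int_0^T|U_t|^2dt<\infty$, the dimension being clear from the context.

Let $\scP_1$ be the set of probability measures on $\bbR^m$ with finite first moment, with the Wasserstein distance $W_1$, and give $\scP_1^H$ the product topology. Convergence in $W_1$ is equivalent to convergence of the integrals of all continuous functions of linear growth \citep[Theorem 6.9]{V09}.

The data of \eqref{fbsde} are points $x^i\in\bbR^m$ and Borel maps
\begin{align*}
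(h^i,\sigma^i)&:[0,T]\times\bbR^m\to\bbR^m\times\bbR^{m\times d},\\
(b^i,f^i)&:[0,T]\times\bbR^m\times\bbR^n\times\bbR^{n\times d}\times\scP_1^H\to\bbR^m\times\bbR^n,\\
g^i&:\bbR^m\times\scP_1^H\to\bbR^n.
\end{align*}
A \emph{strong solution} is a family $(X^i,Y^i,Z^i)_{i\in\scO}$ in $\bbH^2$, with $X^i$ and $Y^i$ continuous, that satisfies \eqref{fbsde} for the given Brownian motions. We use the convention $|x|^0=1$.

\section{Solvability of mean-field FBSDE}\label{sec:main}

\subsection{Existence of a Solution}

\begin{assumption}\label{ass}
There are constants $C,r\ge0$, $\varepsilon>0$ and a nondecreasing function $\rho_r:\bbR_+\to\bbR_+$, which vanishes if $r>0$, with the following properties for each $i\in\scO$.
\begin{itemize}
\item[(A1)] For all values of the arguments,
\begin{gather*}
|h^i(t,x)|\le C(1+|x|),\qquad |b^i(t,x,y,z,\mu)|\le C(1+\rho_r(|y|)),\\
|g^i(x,\mu)|\le C(1+|x|^r),\qquad |f^i(t,x,y,z,\mu)|\le C(1+|x|^r+|y|+|z|).
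\end{gather*}
\item[(A2)] $\varepsilon^{-1}I\le\sigma^i(\sigma^i)^\intercal\le\varepsilon I$, and $\sigma^i$ is locally Lipschitz in $x$, uniformly in $t$.
\item[(A3)] For fixed $(t,x)$, the maps $b^i$ and $f^i$ are continuous in $(y,z,\mu)$, and $g^i$ is continuous in $\mu$.
\end{itemize}
\end{assumption}

\begin{remark}
Assumption 3.1 of \citet{NX24} asks in addition that $h^i$ be bounded or $\sigma^i$ constant, and that $f^i$ be Lipschitz in $(y,z)$ or, if $n=1$, uniformly continuous in $(y,z)$. It states the local Lipschitz condition on $\sigma^i$ for each $t$. We read this in the usual way, with constants independent of $t$: if they may depend arbitrarily on $t$, the theorem is false (Example \ref{ex:lip}). The condition enters our proof only through the well-posedness of forward equations in Theorem \ref{thm:sde}(a).
\end{remark}

Assumption \ref{ass} is in force throughout this subsection. The populations interact only through their laws, so we carry out each construction for every $i$ in the filtration $\bbF^i$, usually drop the index $i$, and write $\bbE_t=\bbE[\,\cdot\,|\scF^i_t]$. Using Theorem \ref{thm:sde}, define
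\[
d\hat X_t=h(t,\hat X_t)\,dt+\sigma(t,\hat X_t)\,dW_t,\quad \hat X_0=x^i,
\qquad\quad \hat\eta:=1+\sup_{t\le T}|\hat X_t|^r .
\]
The variable $\hat\eta$ has moments of all orders. Let $\bbM\subset\bbH^2$ consist of the processes that equal $\varphi(t,\hat X_t)$, $dt\otimes d\bbP$-a.e., for some Borel function $\varphi$. This subspace is closed, being isometric to $L^2(\nu)$ with $\nu(dt,dx):=dt\,\bbP(\hat X_t\in dx)$.

For $F\in\bbM$ and a square-integrable function $\xi$ of $\hat X_T$, martingale representation gives a unique pair $(\hat Y,\hat Z)\in\bbH^2$, with $\hat Y$ continuous and $\bbE\sup_t|\hat Y_t|^2<\infty$, such that
\begin{equation}\label{linear}
\hat Y_t=\xi+\int_t^TF_s\,ds-\int_t^T\hat Z_s\,dW_s .
\end{equation}
The first lemma is well known in various forms \citep[see][Theorem 4.1]{EPQ97}; we include a direct proof.

\begin{lemma}\label{lem:markov}
The processes $\hat Y$ and $\hat Z$ in \eqref{linear} belong to $\bbM$.
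\end{lemma}

\begin{proof}
Put $\zeta_t=\xi+\int_t^TF_s\,ds$. By \eqref{linear} and It\^o's isometry,
\[
\hat Y_t=\bbE_t\zeta_t,\qquad
\frac1\delta\,\bbE_t\int_t^{t+\delta}\hat Z_s\,ds=\frac1\delta\,\bbE_t\bigl[\zeta_t(W_{t+\delta}-W_t)^\intercal\bigr].
\]
Both are functions of $\hat X_t$, by Theorem \ref{thm:sde}(b). As $\delta\downarrow0$, the second tends to $\hat Z_t$ in $L^2(\Omega)$ for a.e.\ $t$, by Lebesgue's differentiation theorem for $L^2(\Omega)$-valued functions. Hence $U=(\hat Y,\hat Z)$ satisfies $U_t=\bbE[U_t|\hat X_t]$ for a.e.\ $t$.

Now let $V\in\bbH^2$ be orthogonal to $\bbM$. Testing against $\one_A(t)\one_B(\hat X_t)$, with $A$ Borel and $B$ a rational box, gives $\bbE[V_t|\hat X_t]=0$ for a.e.\ $t$. Thus $V$ is orthogonal to $U$, and so $U\in\bbM$.
\end{proof}

The next lemma supplies the compactness in the backward equation.

\begin{lemma}\label{lem:compact}
Fix $t\in[0,T]$. Suppose that $F^k\to0$ weakly in $\bbM$ and that $\sup_k\bbE_t\int_t^T|F^k_s|^2ds<\infty$ a.s. Then $\bbE_t\int_t^TF^k_s\,ds\to0$ a.s.
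\end{lemma}

\begin{proof}
Write $F^k_s=\varphi_k(s,\hat X_s)$, so that $\varphi_k\to0$ weakly in $L^2(\nu)$. Let $G=G_{t,\hat X_t}$ be the Green measure of Theorem \ref{thm:sde}(c) for the drift $h$. By the Markov property, for every nonnegative or $\nu$-integrable Borel function $\varphi$,
\[
\bbE_t\int_t^T\varphi(s,\hat X_s)\,ds=\int\varphi\,dG\quad\text{a.s.}
\]
Both $G$ and $\nu=G_{0,x^i}$ have Lebesgue densities. If $p$ is that of $\nu$, then $\bbE\,G(p=0)\le\nu(p=0)=0$, so $G\ll\nu$ a.s.

Fix $\omega$ such that $G\ll\nu$ and $M^2:=\sup_k\int|\varphi_k|^2dG<\infty$, and let $\kappa=dG/d\nu$. For every $j$, the Cauchy--Schwarz inequality gives
\[
\Bigl|\int\varphi_k\,dG\Bigr|\le\Bigl|\int\varphi_k\,\kappa\one_{\{\kappa\le j\}}\,d\nu\Bigr|+M\,G(\kappa>j)^{1/2}.
\]
The first term tends to $0$ as $k\to\infty$, by weak convergence. The second tends to $0$ as $j\to\infty$.
\end{proof}

We now set up the fixed point problem. Put $\gamma=3C^2+2C$ and $N=2e^{\gamma T/2}(C^2+T)^{1/2}$. Let $\Pi:\bbR^n\to\bbR^n$ be the identity if $r>0$, and the projection onto $\{|y|\le N\}$ if $r=0$. Define
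\[
\tilde b(t,x,y,z,\mu)=\bigl(\sigma^\intercal(\sigma\sigma^\intercal)^{-1}\bigr)(t,x)\,b(t,x,\Pi(y),z,\mu),
\qquad \bar f=f+z\tilde b .
\]
These functions are continuous in $(y,z,\mu)$, and for some $L\ge1$,
\begin{equation}\label{growth}
|\tilde b|^2\le L,\quad |g|^2\le L(1+|x|^r)^2,\quad |\bar f|^2\le L\bigl((1+|x|^r)^2+|y|^2+|z|^2\bigr).
\end{equation}
Put $\lambda=2L+1$ and $R=2L(L+T)e^{\lambda T}$. Let $K^i$ be the set of pairs $(F,D)\in\bbM\times L^2(\scF^i_T)$, with values in $\bbR^n$ and $\bbR$ respectively, such that
\begin{gather}
\bbE_t\int_t^Te^{\lambda s}|F_s|^2ds\le R\,\bbE_t\hat\eta^2\quad\text{a.s., for each }t\in[0,T],\label{KF}\\
D\ge0,\qquad \bbE D=1,\qquad \bbE D^2\le e^{LT}.\label{KD}
\end{gather}
Each $K^i$ is convex, closed and bounded (take $t=0$), and contains $(0,1)$. Let $K=K^1\times\dots\times K^H$.

Given $(F,D)=(F^i,D^i)_{i\in\scO}\in K$, define $\mu_t=(\mu^i_t)_{i\in\scO}$ by
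\[
\mu^i_t(A)=\bbE\bigl[D^i\one_A(\hat X^i_t)\bigr].
\]
This is a continuous flow in $\scP_1^H$, because $D^i$ and $\sup_t|\hat X^i_t|$ are square integrable and $W_1(\mu^i_s,\mu^i_t)\le\bbE[D^i|\hat X^i_s-\hat X^i_t|]$. For each population, let $(\hat Y,\hat Z)$ solve \eqref{linear} with $\xi=g(\hat X_T,\mu_T)$, put $\theta_t=\tilde b(t,\hat X_t,\hat Y_t,\hat Z_t,\mu_t)$, and set
\[
F'_t=\bar f(t,\hat X_t,\hat Y_t,\hat Z_t,\mu_t),\qquad
D'=\exp\Bigl(\int_0^T\theta_t^\intercal dW_t-\frac12\int_0^T|\theta_t|^2dt\Bigr).
\]
This defines a map $\Phi(F,D)=(F',D')$.

\begin{lemma}\label{lem:fixed}
The map $\Phi$ has a fixed point in $K$.
\end{lemma}

\begin{proof}
We show that
\begin{itemize}
\item[(i)] $\Phi(K)\subset K$;
\item[(ii)] if $(F^k,D^k)\to(F,D)$ weakly in $K$, then $\Phi(F^k,D^k)\to\Phi(F,D)$ in norm.
\end{itemize}
As a bounded closed convex subset of a Hilbert space, $K$ is weakly sequentially compact. Hence (ii) shows both that $\Phi$ is norm continuous and that $\Phi(K)$ is relatively compact, and Schauder's theorem applies.

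\smallskip
Proof of (i). By Lemma \ref{lem:markov} and \eqref{growth}, $F'\in\bbM$. Apply It\^o's formula to $e^{\lambda s}|\hat Y_s|^2$, and use $2\hat Y\cdot F\le2L|\hat Y|^2+|F|^2/(2L)$ together with \eqref{KF}. With $R_1:=Le^{\lambda T}+R/(2L)$, we get
\begin{equation}\label{energy}
|\hat Y_t|^2+\bbE_t\int_t^Te^{\lambda s}\bigl(|\hat Y_s|^2+|\hat Z_s|^2\bigr)ds\le R_1\,\bbE_t\hat\eta^2 .
\end{equation}
Therefore, by \eqref{growth} and the choice of $R$,
\[
\bbE_t\int_t^Te^{\lambda s}|F'_s|^2ds\le L\bigl(Te^{\lambda T}+R_1\bigr)\bbE_t\hat\eta^2=R\,\bbE_t\hat\eta^2 .
\]
Since $|\theta|^2\le L$, we have $\bbE D'=1$ and
\begin{equation}\label{moments}
\bbE (D')^q\le e^{q(q-1)LT/2},\qquad q\ge1 .
\end{equation}
The case $q=2$ gives \eqref{KD}.

\smallskip
Proof of (ii). We mark the objects built from $(F^k,D^k)$ with the index $k$. If $\varphi$ is continuous with linear growth, then $\varphi(\hat X_t)\in L^2(\Omega)$, so $\bbE[D^k\varphi(\hat X_t)]\to\bbE[D\varphi(\hat X_t)]$ for every population. Thus $\mu^k_t\to\mu_t$ in $\scP_1^H$ for every $t$. It follows that $\xi^k\to\xi$ pointwise, with $|\xi^k|^2\le L\hat\eta^2$. By dominated convergence and Lemma \ref{lem:compact}, which applies thanks to \eqref{KF},
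\[
\hat Y^k_t-\hat Y_t=\bbE_t[\xi^k-\xi]+\bbE_t\int_t^T(F^k_s-F_s)\,ds\longrightarrow0\quad\text{a.s., for each }t.
\]
By \eqref{energy}, $|\hat Y^k_t-\hat Y_t|^2\le4R_1\bbE_t\hat\eta^2$, so $\|\hat Y^k-\hat Y\|\to0$. It\^o's formula for $|\hat Y^k-\hat Y|^2$ and the boundedness of $K$ now give
\[
\|\hat Z^k-\hat Z\|^2\le\bbE|\xi^k-\xi|^2+2\|\hat Y^k-\hat Y\|\,\|F^k-F\|\longrightarrow0 .
\]
By the continuity of $\bar f$ and $\tilde b$, we have $(F^k)'\to F'$ and $\theta^k\to\theta$ in $dt\otimes d\bbP$-measure. Their squares are uniformly integrable by \eqref{growth}, because $(\hat Y^k,\hat Z^k)$ converges in $\bbH^2$. Hence both sequences converge in $\bbH^2$. In particular $(D^k)'\to D'$ in probability, and then in $L^2(\Omega)$ by \eqref{moments} with $q=4$.
\end{proof}

\begin{theorem}\label{thm:main}
If Assumption \ref{ass} holds, the mean-field FBSDE \eqref{fbsde} admits a strong solution.
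\end{theorem}

\begin{proof}
Take a fixed point $(F,D)$ of $\Phi$, with the associated $\mu$, $\hat Y$, $\hat Z$ and $\theta$, and fix a population $i$. By Lemma \ref{lem:markov}, there are Borel functions $u,v$ with $(\hat Y_t,\hat Z_t)=(u,v)(t,\hat X_t)$ a.e. Put
\begin{align*}
\beta(t,x)&=b\bigl(t,x,\Pi(u(t,x)),v(t,x),\mu_t\bigr),\\
\phi(t,x)&=f\bigl(t,x,u(t,x),v(t,x),\mu_t\bigr).
\end{align*}
Since $D=D'$, Girsanov's theorem shows that $B=W-\int_0^\cdot\theta_s\,ds$ is a Brownian motion under the equivalent measure $d\bbQ=D\,d\bbP$. Since $F=F'$,
\[
d\hat X_t=(h+\beta)(t,\hat X_t)\,dt+\sigma(t,\hat X_t)\,dB_t,\qquad
d\hat Y_t=-\phi(t,\hat X_t)\,dt+v(t,\hat X_t)\,dB_t .
\]
The function $\beta$ is bounded. By Theorem \ref{thm:sde}, the equation
\[
dX_t=(h+\beta)(t,X_t)\,dt+\sigma(t,X_t)\,dW_t,\qquad X_0=x^i,
\]
has a strong solution $X\in\bbH^2$, and $(X,W)$ has the same law under $\bbP$ as $(\hat X,B)$ under $\bbQ$. As $\hat Y_0$ is deterministic, we may set
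\[
Z_t=v(t,X_t),\qquad Y_t=\hat Y_0-\int_0^t\phi(s,X_s)\,ds+\int_0^tv(s,X_s)\,dW_s .
\]
By the equality of laws, these integrals exist, and $(X,Y)$ has the same law under $\bbP$ as $(\hat X,\hat Y)$ under $\bbQ$. Consequently $X_t$ has law $\mu^i_t$, $Y_T=g(X_T,\mu_T)$ a.s., and $Y_t=u(t,X_t)$ a.e. Doing this for every $i$, we obtain $\bbF$-progressive processes that solve \eqref{fbsde} with $\Pi(Y_t)$ in place of $Y_t$ in the argument of $b$.

It remains to show that $Y,Z\in\bbH^2$ and $\Pi(Y)=Y$. By \eqref{energy} and the Cauchy--Schwarz and Doob inequalities,
\begin{equation}\label{supY}
\bbE\sup_t|Y_t|^2=\bbE\Bigl[D\sup_t|\hat Y_t|^2\Bigr]\le2R_1(\bbE D^2)^{1/2}(\bbE\hat\eta^4)^{1/2}<\infty .
\end{equation}
With $\eta=1+\sup_t|X_t|^r$, condition (A1) gives
\[
2Y_s\cdot f(s,X_s,Y_s,Z_s,\mu_s)\le\eta^2+\gamma|Y_s|^2+\tfrac12|Z_s|^2 .
\]
Apply It\^o's formula to $e^{\gamma s}|Y_s|^2$ on $[t,T]$, stopped when $\int_t^\cdot|Z_s|^2ds$ reaches $j$, and let $j\to\infty$ using \eqref{supY}. This yields
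\[
|Y_t|^2+\frac12\,\bbE_t\int_t^T|Z_s|^2ds\le e^{\gamma T}(C^2+T)\,\bbE_t\eta^2 .
\]
Hence $Z\in\bbH^2$. If $r=0$, then $\eta=2$, so $|Y_t|\le N$ and $\Pi(Y_t)=Y_t$. If $r>0$, then $\Pi$ is the identity.
\end{proof}

\subsection{Two Examples}

\citet[Lemma 3.2]{NX24} assert that the FBSDE with a frozen flow of laws has a unique solution, and use this to define their map on flows. The first example shows that this map need not be single-valued. Avoiding it therefore also closes a gap in the original argument.

\begin{example}\label{ex:unique}
Let $H=m=n=d=1$, $\sigma=1$, $h=g=0$, $b=y$ and $f=2\sqrt{|y|}$. The driver is uniformly continuous, and the assumptions of \citet{NX24} hold with $r=0$ and $\rho_0(s)=s$. No coefficient depends on the law. For each $c\in[0,T]$,
\[
Y_t=\bigl((c-t)^+\bigr)^2,\qquad Z_t=0,\qquad X_t=x^1+\int_0^tY_s\,ds+W_t
\]
is a solution, and different values of $c$ give different laws of $X_T$.
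\end{example}

The second example shows that the words ``uniformly in $t$'' cannot be deleted from (A2), even when $h,b,f,g$ all vanish.

\begin{example}\label{ex:lip}
Let $H=1$, $m=4$, $d=32$, and split $W$ into four $8$-dimensional blocks $W^{(j)}$. For $x\in\bbR^4$, let $e(x)=\frac12(\cos x_l,\sin x_l)_{l\le4}$, a unit vector in $\bbR^8$. Put $k_t=2\pi/\sqrt t$ for $t>0$ and $k_0=0$, and consider
\[
dX_{j,t}=e(k_tX_t)\cdot dW^{(j)}_t,\quad j=1,\dots,4,\qquad X_0=0 .
\]
Here $\sigma\sigma^\intercal=I$, and $\sigma(t,\cdot)$ is Lipschitz for each $t$. We claim that there is no strong solution.

Suppose that $X=\Psi(W)$ is one. On an enlarged space, take an independent copy $W'$ of $W$. Let $W^\delta$ have the increments of $W'$ on $[0,\delta]$ and those of $W$ afterwards, and put $\Delta=\Psi(W)-\Psi(W^\delta)$. Each $W^\delta$ is a Brownian motion, and $W^\delta\to W$ uniformly as $\delta\downarrow0$. By Lusin's theorem, $\Delta_T\to0$ in probability.

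By L\'evy's theorem, both solutions are Brownian motions. They are independent up to time $\delta$, so $\Delta_\delta$ is centered Gaussian with covariance $2\delta I$. After time $\delta$, the coordinates of $\Delta$ are orthogonal martingales whose brackets grow at the common rate
\[
a_t=\sum_{l=1}^4\sin^2\bigl(\pi\Delta_{l,t}/\sqrt t\bigr).
\]
Thus $\Delta$ is a time-changed Brownian motion in $\bbR^4$ and avoids $0$ on $[\delta,T]$. By It\^o's formula, $t/|\Delta_t|$ has drift
\[
\frac1{|\Delta_t|}\Bigl(1-\frac{t\,a_t}{2|\Delta_t|^2}\Bigr).
\]
If $|\Delta_t|\le\sqrt t/2$, then $a_t\ge4|\Delta_t|^2/t$ and the drift is negative. Otherwise it is at most $2/\sqrt t$. Localization and Fatou's lemma give
\[
\bbE\bigl[T/|\Delta_T|\bigr]\le\bbE\bigl[\delta/|\Delta_\delta|\bigr]+4\sqrt T=O(\sqrt\delta)+4\sqrt T,
\]
which contradicts $\Delta_T\to0$ in probability.
\end{example}

\appendix
\section{Classical Results on Forward SDEs}\label{app}

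\begin{theorem}\label{thm:sde}
Let $\sigma$ satisfy {\rm(A2)}, and let $a:[0,T]\times\bbR^m\to\bbR^m$ be Borel with $|a(t,x)|\le c(1+|x|)$ for some constant $c$. For $(t,x)\in[0,T]\times\bbR^m$, consider
\[
dX_s=a(s,X_s)\,ds+\sigma(s,X_s)\,dW_s,\quad s\in[t,T],\qquad X_t=x .
\]
\begin{itemize}
\item[(a)] There is a strong solution $X^{t,x}$, pathwise uniqueness holds, and $\sup_s|X^{t,x}_s|$ has moments of all orders.
\item[(b)] The joint law of $(X_s,W_s-W_t)_{s\in[t,T]}$ is the same for all weak solutions; call it $P_{t,x}$. If $X$ is a solution started at time $0$, the conditional law of $(X_s,W_s-W_t)_{s\in[t,T]}$ given the past up to time $t$ is $P_{t,X_t}$.
\item[(c)] The Green measure $G_{t,x}(A)=\bbE\int_t^T\one_A(s,X^{t,x}_s)\,ds$ is absolutely continuous with respect to Lebesgue measure on $[0,T]\times\bbR^m$.
\end{itemize}
\end{theorem}

Part (a) is the theorem of \citet{V81}, in the local form given by \citet[Theorem 2.8 and Remark 2.5]{GK21}. The moment bounds follow from the Burkholder--Davis--Gundy and Gr\"onwall inequalities. Part (b) follows from (a) by the Yamada--Watanabe theorem: every solution is one fixed measurable function of its initial value and the subsequent Brownian increments \citep[Chapter 21]{K02}. For (c), let $\tau$ be the exit time of $X^{t,x}$ from a ball. Krylov's estimate \citep[Chapter 2]{K80} provides a constant $c'$ such that
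\[
\bbE\int_t^{T\wedge\tau}\varphi(s,X^{t,x}_s)\,ds\le c'\,\|\varphi\|_{L^{m+1}([0,T]\times\bbR^m)}
\]
for all Borel $\varphi\ge0$. Take for $\varphi$ the indicator of a Lebesgue null set and let the ball grow.

\end{document}
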